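# Learning One Horn Clause by Any Number of Clauses Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

NP-hardness results for learning Horn clauses usually confine the learner to a narrow class of hypotheses. The results that avoid this restriction rest on cryptographic assumptions. We show that a worst-case assumption suffices when the hypothesis is a function-free program without negation. Unless NP = RP, a single tree-shaped clause of logarithmic depth cannot be pac-learned from examples described by ground facts, even if the hypothesis has any number of clauses, of any length, with any recursion. Invented predicates are also allowed, provided that those of arity two or more occur only in clauses with boundedly many variables. The same holds for linearly recursive determinate targets with three clauses.

The underlying propositional theorem is that learning monotone formulas by monotone circuits is NP-hard. If 3SAT requires randomized time $2^{n^{\Omega(1)}}$, then all of these learning problems require time $2^{2^{\Omega(\sqrt{\log n})}}$. The previous bound for monotone formulas was quasi-polynomial and assumed the randomized exponential time hypothesis. The proofs use a new lower bound for monotone circuits whose only premise is that two multisets in an abelian group have small bias.

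## 1 Introduction

There are two familiar kinds of negative result in inductive logic programming. Results of the first kind show that it is NP-hard to find one clause that fits the data [Haussler, 1989; Kietz, 1993]. Cohen [1993] objected that practical systems are free to output many clauses, so these results need not apply to them. He proved results of a second kind, which hold for every efficiently evaluable hypothesis but assume that certain cryptosystems are secure.

A natural question lies between the two. Suppose the learner may output any logic program for the target predicate. Is learning a simple target then NP-hard?

We show that it is, for three very restricted target languages. One consists of single nonrecursive clauses. The second consists of linearly recursive determinate programs with three clauses. The third is the language of short recursive clauses that Cohen showed to be cryptographically hard.

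The property of definite programs that we exploit is monotonicity: adding facts to an example never destroys a proof. Over suitable background theories, a program is a monotone circuit of comparable size, and each of our target languages can express every shallow monotone formula. The main task is therefore to prove that monotone formulas are hard to learn by monotone circuits. Cavalar, de Rezende, Gray and Santhanam [2026] proved a time bound of $n^{\Omega(\log n)}$ for this problem under the randomized exponential time hypothesis. We prove that it is NP-hard. We also obtain a time bound larger than every quasi-polynomial, from an assumption weaker than theirs.

Section 3 states the results and reduces the problem about logic programs to the propositional one. Section 4 gives a general construction of examples from a *gadget*. Sections 5 and 6 build gadgets from 3CNF formulas and from lattices. We then review related work and conclude.

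## 2 Preliminaries

### 2.1 The learning model

We use the setting of Cohen [1993, Section 6.1]. A *program* is a finite set of function-free definite clauses, which may contain constants. A *background theory* $K$ is a set of ground facts. An *instance* is a ground goal together with a *description* $D$, which is a further set of ground facts. A program $H$ covers the instance if the goal follows from $H\wedge K\wedge D$. Our goals have the form $p(c)$, and our facts have arity at most two.

A learner receives $K$, parameters $\epsilon$ and $\delta$, bounds on the sizes of the target and the instances, and random labeled examples. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. We fix $\epsilon=\delta=1/10$. Running time is measured in terms of the sum $n$ of the size bounds and the size of $K$.

A predicate is *defined* by $H$ if it occurs in the head of a clause of $H$.

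**Definition 1 (Invention width)** *The invention width of $H$ is the least $v\ge1$ such that every clause containing a defined predicate of arity two or more has at most $v$ variables.*

A program that defines only $p$ has invention width one, however long or recursive its clauses are. These are the *predicate definitions* of Cohen's paper. A program that also invents unary predicates still has invention width one.

### 2.2 Three target languages

Recall that a clause is *determinate* if each literal has at most one binding for its new variables, given the earlier bindings. Let $G(X)$ stand for a conjunction of unary literals in $X$.

- $\mathcal L_{\rm TREE}$ contains the single nonrecursive clauses of logarithmic depth whose binary literals form a tree rooted at the head variable.

- $\mathcal L_{\rm LIN}$ contains the following programs, where $next_0$ and $next_1$ are functional:

$$\begin{aligned}
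p(X)&\leftarrow end(X).\\
p(X)&\leftarrow next_0(X,Y)\wedge G(Y)\wedge p(Y).\\
p(X)&\leftarrow next_1(X,Y)\wedge G(Y)\wedge p(Y).
\end{aligned}$$

- $\mathcal L_{\rm SHORT}$ contains the linearly recursive programs whose clauses are determinate, have depth at most one, and have at most four body literals.

### 2.3 Separation problems

A *monotone formula* uses binary AND and OR gates. A *monotone real circuit* [Pudlák, 1997] has Boolean inputs and a Boolean output, and each gate computes a nondecreasing real function of at most two arguments. Its size is its number of nodes. Ordinary monotone circuits are a special case.

**Definition 2 (Easy and hard problems)** *A separation problem on $N$ variables is a pair $(P,Q)$ of distributions on $\{0,1\}^N$, given by samplers. It is* easy *if some monotone formula of depth at most $\log N$ is true throughout the support of $P$ and false throughout the support of $Q$. It is* $s$-hard *if every monotone real circuit $C$ of size at most $s$ has advantage*

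$$\Pr[C(P)=1]-\Pr[C(Q)=1]\le 1/10.$$

### 2.4 Notational conventions

Logarithms are to base two. We write $\|a\|$ for the distance from $a$ to the nearest integer. A *character* of a finite abelian group $\Gamma$ is a homomorphism $\chi:\Gamma\to\mathbb R/\mathbb Z$. The *bias* of a multiset $\Delta$ in $\Gamma$ is the maximum of $|\mathbb E_{d\in\Delta}\,e^{2\pi i\chi(d)}|$ over nonzero characters. The *measure* of a subset of $\Gamma^m$ is its probability under the uniform distribution. A *rectangle* is a product of two sets.

## 3 Simple programs are not learnable by large ones

Our main result is the following.

**Theorem 1** *Let $\mathcal L$ be $\mathcal L_{\rm TREE}$, $\mathcal L_{\rm LIN}$ or $\mathcal L_{\rm SHORT}$. Fix $v$, and consider learners for $\mathcal L$ that output programs of invention width at most $v$.*

1. *Unless NP = RP, no such learner runs in polynomial time.*
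2. *Suppose that, for some $a>0$, 3SAT has no bounded-error algorithm running in time $O(2^{n^a})$. Then, for some $c>0$, no such learner runs in time $O(2^{2^{c\sqrt{\log n}}})$.*

In particular, unless NP = RP, no language of predicate definitions that contains $\mathcal L$ is pac-learnable. Enlarging the language in this way cannot remove the difficulty.

The theorem rests on two propositional results, proved in Sections 5 and 6.

**Theorem 2** *For every constant $C$ there is a polynomial-time reduction from 3SAT to separation problems with the following property. If the output has $N$ variables, then it is easy when the formula is satisfiable, and $N^C$-hard otherwise.*

An instance of $\mathrm{GapSVP}_\gamma$ consists of an integer lattice basis and a rational $r>0$. It is a yes-instance if some nonzero lattice vector has Euclidean length at most $r$. It is a no-instance if every nonzero lattice vector is longer than $\gamma r$.

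**Theorem 3** *Let an instance of $\mathrm{GapSVP}_\gamma$ of length $\ell$ be given, where $\gamma=(10k+1)^5$ and $k\ge\log\ell$ is sufficiently large. A randomized algorithm produces a separation problem in time polynomial in $\ell$ and $k$. For a yes-instance, the problem is easy with probability at least $2/5$. For a no-instance, it is $2^k$-hard with probability at least $9/10$.*

Two lemmas connect these results to logic programs. Call $K$ *simple* if either its binary facts all lead from parent to child in one rooted forest, or each of its binary predicates is a partial one-to-one function.

**Lemma 1** *For each of the three languages and each $N$, one can construct in polynomial time a simple theory $K$, a goal $p(c_0)$, and sets $D_1,\dots,D_N$ of unary facts with the following property. For every monotone formula $F$ of depth at most $\log N$, some program of size $N^{O(1)}$ in the language covers the description $D(e)=\bigcup_{e_i=1}D_i$ exactly when $F(e)=1$.*

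**Proof:** We first build a universal formula. Take a complete binary tree with $2\lceil\log N\rceil$ alternating levels of OR and AND gates, with OR at the root. Replace each leaf $l$ by

$$\bigvee_{i=0}^N (w_{l,i}\wedge e_i),$$

written as a complete tree with repetitions if needed. Here $e_0=1$, and the $w_{l,i}$ are control variables. Every $F$ arises by fixing the control variables.

Each construction below has one constant for every leaf of this formula, along with some other constants. Put $q_w(c)$ in $K$ unless $c$ is a leaf labeled by the control variable $w$. Put $ok(c)$ in $D_i$ if $c$ is a leaf labeled $e_i$ with $i\ge1$, and put it in $K$ otherwise. Define

$$G(X)=ok(X)\wedge\bigwedge_{w\text{ fixed to }0}q_w(X).$$

Then $G$ fails exactly at the leaves whose value is 0.

For $\mathcal L_{\rm TREE}$, the constants are the nodes of the formula and $c_0$ is its root. The theory records the relations $left$, $right$ and $child$. Put $B_0=G$. According to whether level $h+1$ from the bottom consists of OR or AND gates, let $B_{h+1}(X)$ be

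$$child(X,Y)\wedge B_h(Y)\qquad\text{or}\qquad left(X,Y)\wedge B_h(Y)\wedge right(X,Z)\wedge B_h(Z),$$

with fresh variables throughout. The clause $p(X)\leftarrow B_h(X)$, for the top level $h$, evaluates the formula.

For $\mathcal L_{\rm LIN}$, turn each subformula into a directed graph with an entry and an exit. A leaf becomes one node. For $F_0\wedge F_1$, add a $next_0$ arc from the exit of $F_0$ to the entry of $F_1$. For $F_0\vee F_1$, add a new entry and a new exit, joined to those of $F_b$ by $next_b$ arcs. Both arc relations are partial one-to-one functions. Let $c_0$ be the final entry, and mark the final exit by $end$. The formula is true exactly when some path from entry to exit satisfies $G$ at every node.

For $\mathcal L_{\rm SHORT}$, use the same graph and add a fact $at_c(c)$ for each node. Take the base clause of $\mathcal L_{\rm LIN}$. For every arc $(c,c')$ such that $c'$ is not a control leaf fixed to 0, add the clause

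$$p(X)\leftarrow at_c(X)\wedge at_{c'}(Y)\wedge ok(Y)\wedge p(Y).\qquad\blacksquare$$

**Lemma 2** *In the setting of Lemma 1, let $H$ have length $|H|$ and invention width $v$. Whether $H$ covers $D(e)$ is computed from $e$ by a monotone circuit that can be built in time $(|H|+N)^{O(v)}$.*

**Proof:** At most $(|H|+N)^{O(v)}$ ground atoms can be derived, so bottom-up evaluation stops within that many rounds. It suffices to compute, for each clause and each ground instance of its head, whether the body holds after the previous round.

If the clause has at most $v$ variables, take the OR over its ground instances. Otherwise, its literals of arity two or more are evaluated in $K$ alone. Regard constants, and the head variable, as variables restricted to one value.

If the binary predicates are one-to-one, the value of one variable determines the values of all variables connected to it. Each connected component of the body is then an OR of polynomially many conjunctions.

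If the binary facts form a forest, repeatedly identify variables that are parents of a common variable, as ten Cate *et al.* [2022] do. If a directed cycle remains, the body is unsatisfiable. Otherwise the body is a forest, and we evaluate it from the leaves upward with one subcircuit for each variable and value. ■

**Proof of Theorem 1:** Given a separation problem, form the distribution that draws $e$ from $P$ or $Q$ with equal probability and labels $D(e)$ accordingly. Run the learner on this distribution, stopping it at its time bound. Reject unless it returns a program of invention width at most $v$. Convert the program to a circuit, estimate its error by sampling, and accept if the estimate is below $1/4$.

If the problem is easy, Lemma 1 supplies a target, and we accept with probability at least $0.89$. If the problem is $s$-hard and the circuit has size at most $s$, its error is at least $0.45$. We then accept with probability at most $0.01$.

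For a polynomial-time learner, the circuit has size at most $N^C$ for some $C$ that depends only on the learner and on $v$. Theorem 2, applied with this $C$, gives NP $\subseteq$ BPP. Hence NP = RP.

For the second part we use a theorem of Haviv and Regev [2012]: there is a bounded-error randomized reduction from formulas of length $n$ to $\mathrm{GapSVP}_\gamma$ that runs in time $n^{O(\log\gamma)}$. Take $k=n$ in Theorem 3. Then $\ell$ and $N$ are $2^{O(\log^2n)}$, so $k\ge\log\ell$ for large $n$.

If $c$ is small enough, the learner and the conversion together take time $2^{o(n^a)}$, and the circuit has size at most $2^k$. We accept yes-instances of GapSVP with probability at least $0.35$, and no-instances with probability at most $0.11$. Repetition gives a bounded-error algorithm for 3SAT, contrary to the assumption. ■

Omitting the two lemmas gives the propositional statement.

**Corollary 1** *Both conclusions of Theorem 1 hold, under the same assumptions, for learning monotone formulas of depth $\log N$ on $N$ variables by monotone circuits.*

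## 4 From gadgets to separation problems

### 4.1 The construction

Fix $k\ge1$ and put $t=10k+1$. Number the edges of the $t\times t$ grid from 1 to $m=2t(t-1)$, and give each edge a bit. Require that the bits at one chosen vertex have odd sum, and that the bits at every other vertex have even sum. These are Tseitin's parity equations, and adding them shows that they are inconsistent. A *violation* $(u,\beta)$ is a vertex $u$ together with values $\beta_j$ for its edges that falsify its equation.

A *gadget of size $N_0\ge m$* consists of a finite abelian group $\Gamma$ and two nonempty multisets $\Delta_0,\Delta_1$ in $\Gamma$, each with at most $N_0$ elements. The group is given as a product of cyclic groups. Its elements are written as lists of binary residues, using at most $N_0$ bits. Thus every character is a real linear function of the bits, modulo 1.

Think of two players, Alice holding $x\in\Gamma^m$ and Bob holding $y\in\Gamma^m$. Edge $j$ is meant to carry the value $b$ when $x_j-y_j\in\Delta_b$.

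**Definition 3 (Decodable)** *A gadget is decodable if there are a list of at most $N_0$ characters and a deterministic protocol of at most $\log N_0$ bits with the following property. On every pair $(x,y)$ the protocol announces a violation $(u,\beta)$. Afterwards, for each edge $j$ at $u$ and each $d\in\Delta_{1-\beta_j}$, Bob can name a listed character $\chi$ with $\|\chi(x_j-y_j-d)\|\ge1/N_0$.*

Neither the list nor the protocol needs to be efficiently computable.

A *test* is a subset $T\subseteq\Gamma$ specified by a prime $r\le N_0^6$, a residue, a bit position and a bit. It contains the elements whose encoding has that residue modulo $r$ and has that bit in that position.

We introduce one Boolean variable for each violation $(u,\beta)$ and each choice of tests $T_j$ for the edges $j$ at $u$. Define two assignments to these variables.

- In $P(x)$, the variable is **true** exactly when $x_j\in T_j$ for all these $j$.
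- In $Q(y)$, the variable is **false** exactly when $T_j\cap(y_j+\Delta_{1-\beta_j})=\emptyset$ for all these $j$.

A vertex has at most four edges, so there are $N_0^{O(1)}$ variables. We add variables that are always false until there are $N=N_0^{c_1}$, where $c_1$ is a sufficiently large absolute constant. Choosing $x$ and $y$ uniformly gives a separation problem.

**Theorem 4** *This separation problem has the following properties.*

1. *If the gadget is decodable, the problem is easy.*
2. *If $\Delta_0$ and $\Delta_1$ have bias at most $\lambda$, where $0<\lambda\le1/(512m^5)$, then every monotone real circuit of size $s$ has advantage at most*

$$4m^2\lambda+2s\,(128m^5\lambda)^k.$$

We prove the two parts in turn.

### 4.2 Decodable gadgets give easy problems

**Lemma 3** *Suppose Alice has reals $a_1,\dots,a_n$, Bob has reals $b_1,\dots,b_n$, and $\|\sum_i(a_i-b_i)\|\ge\eta>0$. With $O(\log(n/\eta))$ bits they can find an $i$ such that $\|a_i-b_i\|\ge\eta/(32n^2)$.*

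**Proof:** The players maintain an interval of indices and a positive integer $h$ such that $\|h\sigma\|\ge1/8$. Here $\sigma$ is the sum of $a_i-b_i$ over the interval.

To begin, Alice sends her total modulo 1 to within $\eta/8$. Bob obtains an estimate $e$ of $\sigma$ with $\|e\|\ge7\eta/8$. He announces the least $h$ with $h\|e\|\ge1/4$. Then $h\|e\|\le1/2$, so $h\le4/(7\eta)$ and $\|h\sigma\|\ge1/4-1/14\ge1/8$.

In each round, Alice sends $h$ times her sum over each half of the interval, modulo 1 and to within $1/256$. For one of the halves, Bob's estimate $e$ of $h$ times the difference satisfies $\|e\|\ge15/256$. He selects this half and multiplies $h$ by an $r\in\{1,2,4\}$ with $r\|e\|\in[15/64,1/2]$. The error is at most $1/64$, so the invariant is preserved.

After at most $\lceil\log n\rceil$ rounds one index remains, and $h\le4n^2/\eta$. ■

**Proof of Theorem 4(1):** We use the correspondence of Karchmer and Wigderson [1990]. If an $r$-bit protocol always finds a variable that is true in $P(x)$ and false in $Q(y)$, then a monotone formula of depth at most $r$ separates the two families.

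The players first find the violation $(u,\beta)$ of Definition 3. They then treat each edge $j$ at $u$ as follows.

Bob announces a prime modulo which the distinct elements of $y_j+\Delta_{1-\beta_j}$ have distinct encodings. Fewer than $N_0^3$ primes fail, so there is such a prime below $N_0^6$. Alice announces the residue of $x_j$.

At most one element $y_j+d$ of Bob's set has this residue. If there is one, Bob names its character. Lemma 3, applied to that character as a linear function of the bits, finds a position where $x_j$ and $y_j+d$ differ. If there is no such element, they take the first position. Alice announces her bit at the chosen position.

They now share a test that contains $x_j$ and misses Bob's set. These tests, together with $(u,\beta)$, name the required variable. The total cost is $O(\log N_0)$ bits, which is at most $\log N$ by the choice of $c_1$. ■

### 4.3 Small bias gives hard problems

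The first ingredient is a standard fact: the parity equations look consistent on small sets of edges.

**Lemma 4** *There are distributions $\nu_S$ on $\{0,1\}^S$, for all sets $S$ of at most $10k$ edges, that agree under taking marginals. If $S$ contains all edges at a vertex, then $\nu_S$ always satisfies that vertex's equation.*

**Proof:** Since $|S|<t$, some row and some column of the grid contain no edge of $S$. Choose a vertex $u$ in such a row. Let $\nu_S$ be the marginal of the uniform distribution on assignments that falsify only the equation at $u$.

Any two eligible vertices are joined by a path avoiding $S$. Flipping the bits on this path shows that $\nu_S$ does not depend on the choice of $u$. A vertex eligible for $S$ is eligible for its subsets, which gives consistency. A vertex whose edges all lie in $S$ is not eligible, so its equation holds. ■

Call $(x,y)$ *legal on $S$* if, for some $z$ in the support of $\nu_S$, we have $x_j-y_j\in\Delta_{z_j}$ for every $j\in S$. Legality passes to subsets. We will use the following observation.

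**(∗)** *If $(x,y)$ is legal on the edges at $u$, then no variable belonging to $u$ is true in $P(x)$ and false in $Q(y)$.*

Indeed, $z$ satisfies the equation at $u$ and $\beta$ does not, so $z_j=1-\beta_j$ for some $j$. A test that contains $x_j$ then meets $y_j+\Delta_{1-\beta_j}$.

Put $L=1/(4m^2\lambda)$. Let $U\subseteq\Gamma^m$ be a set whose members agree on the coordinates in $I$. Call $U$ *$I$-spread* if it supports a probability distribution with

$$\Pr[x_S=\xi]\le(L/|\Gamma|)^{|S|}$$

for all $S$ disjoint from $I$ and all $\xi\in\Gamma^S$. A set that is not spread can be covered by rare events.

**Lemma 5** *If $U$ is not $I$-spread, there are sets $R_J\subseteq\Gamma^J$, for nonempty $J$ disjoint from $I$, such that $R_J$ has measure at most $(2m/L)^{|J|}$ and each $x\in U$ has $x_J\in R_J$ for some $J$.*

**Proof:** Assume $U\ne\emptyset$. By the minimax theorem, there is a probability distribution $\omega$ on pairs $(J,\xi)$ with $J\neq\emptyset$ such that

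$$\sum_J\omega(J,x_J)(|\Gamma|/L)^{|J|}\ge1\qquad\text{for all }x\in U.$$

Let $R_J$ consist of the $\xi$ with $\omega(J,\xi)\ge(L/(2m|\Gamma|))^{|J|}$. The bound on its measure is immediate. These sets cover $U$ because $\sum_{J\ne\emptyset}(2m)^{-|J|}<1$. ■

The next lemma is the only place where the bias is used. It finds a legal pair even when the edges to be inspected depend on the pair.

**Lemma 6** *Let $|I|\le2k$. Let $U,U'$ be $I$-spread, and suppose that the pairs in $U\times U'$ are legal on $I$. Partition $U\times U'$ into at most $(4m)^{4k}$ rectangles, and label each with a set of at most $4k$ edges. Then some pair is legal on the label of its rectangle.*

**Proof:** Fix $z_I$ witnessing legality on $I$. For $S$ disjoint from $I$ with $|S|\le8k$, let $\nu'_S$ be $\nu_{I\cup S}$ conditioned on $z_I$. These distributions are again consistent. From now on we drop the coordinates in $I$, and we delete $I$ from the labels.

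Let $f,f'$ be the densities of the two spread distributions. Let $\mu_b$ be the density of a random element of $\Delta_b$. All densities are relative to uniform measure. Define

$$W_S(x,y)=\mathbb E_{z\sim\nu'_S}\prod_{j\in S}\bigl(\mu_{z_j}(x_j-y_j)-1\bigr),\qquad W=\sum_{|S|\le8k}W_S .$$

For every rectangle $A\times A'$, and uniform $x,y$, we have

$$\bigl|\mathbb E_{x,y}\,[f(x)1_A(x)\,f'(y)1_{A'}(y)\,W_S(x,y)]\bigr|\le(\lambda L)^{|S|}.\tag{1}$$

To see this, note that for each $z$ the product in $W_S$ is a convolution kernel on $\Gamma^S$. Its Fourier coefficients have absolute value at most $\lambda^{|S|}$. The marginal of $f1_A$ on $S$ has mean at most 1 and is bounded by $L^{|S|}$, so its squared 2-norm is at most $L^{|S|}$. The same holds for $f'1_{A'}$, and Cauchy–Schwarz gives (1).

Since $m\lambda L=1/(4m)$ and $W_\emptyset=1$, it follows that

$$\mathbb E[ff'W]\ge1-\sum_{i\ge1}(4m)^{-i}\ge2/3.\tag{2}$$

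Now consider a rectangle with label $J$, and suppose that none of its pairs is legal on $J$. By consistency,

$$\sum_{S:\,|S\setminus J|\le4k}W_S=\sum_{\substack{S'\cap J=\emptyset\\|S'|\le4k}}\mathbb E_{z\sim\nu'_{J\cup S'}}\Bigl[\prod_{j\in J}\mu_{z_j}(x_j-y_j)\prod_{j\in S'}\bigl(\mu_{z_j}(x_j-y_j)-1\bigr)\Bigr].$$

The first product vanishes throughout the rectangle. Every remaining term of $W$ has $|S|>4k$. By (1), the rectangle therefore contributes at most

$$\sum_{i>4k}(4m)^{-i}\le(4m)^{-4k}/3$$

to $\mathbb E[ff'W]$. If this held for every rectangle, the total would be at most $1/3$, contradicting (2). ■

**Proof of Theorem 4(2):** Order the nodes of the circuit so that each follows its arguments. For a node $g$, write $g(x)$ for its value on $P(x)$ and $g(y)$ for its value on $Q(y)$. We visit the nodes in order and discard some inputs of each player. Let $X_g$ and $Y_g$ be the inputs that remain when $g$ is reached.

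*Free inputs.* Call $x\in X_g$ *$I$-free at $g$* if

$$\{x'\in X_g: x'_I=x_I,\ g(x')\ge g(x)\}\tag{3}$$

is $I$-spread. For $y\in Y_g$, use the same definition with $g(y')\le g(y)$.

Fix $I$ and a value of $x_I$. If some inputs with this value are not $I$-free, choose one of them with least $g(x)$. Its set (3) contains all of them and is not spread. Lemma 5 thus covers them by rare sets $R_J(I,x_I)$. If there are no such inputs, let the rare sets be empty. Define Bob's rare sets in the same way.

*A protocol for $g$.* Start with $I=\emptyset$. If $x_J\in R_J(I,x_I)$ for some $J$, Alice announces the first such $J$, and it is added to $I$. Otherwise Bob does the same, if he can. This is repeated until neither player has a set to announce. At that point both inputs are $I$-free at $g$.

A transcript is a sequence of disjoint nonempty sets, each attributed to a player. There are at most $(4m)^n$ transcripts of total size $n$. The pairs that produce a given transcript form a rectangle.

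*Discarding inputs.* Discard $x$ at $g$ if there is such a sequence, of total size $n\ge2k$, with two properties:

- Alice's sets have total size at least $n/2$.
- Each of her sets $J$ satisfies $x_J\in R_J(I,x_I)$, where $I$ is the union of the earlier sets.

For a fixed sequence, revealing the coordinates in order shows that this has probability at most $(2m/L)^{n/2}$. Hence the discarded inputs have measure at most

$$\sum_{n\ge2k}(32m^3/L)^{n/2}\le2(128m^5\lambda)^k.\tag{4}$$

Discard Bob's inputs by the same rule. If neither input is discarded, the protocol ends with $|I|<2k$. At most $(4m)^{2k}$ transcripts end in this way.

*Claim. There are no $g$, $x\in X_g$, $y\in Y_g$ and $I$ with $|I|<2k$ such that $x$ and $y$ are $I$-free at $g$, the pair is legal on $I$, and $g(x)>g(y)$.*

Suppose that $g$ is the first node for which the claim fails. Let $U$ be the set (3), and let $U'$ be Bob's corresponding set. Both are $I$-spread. Every pair $(x',y')\in U\times U'$ is legal on $I$ and has $g(x')>g(y')$. In particular, $g$ is neither a constant nor a padding variable.

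If $g$ is a variable belonging to the vertex $u$, apply Lemma 6 with one rectangle, labeled by the edges at $u$. The resulting pair contradicts (∗).

Otherwise, let $g_1,g_2$ be the arguments of $g$, which may be equal. No member of $U$ or $U'$ was discarded at either of them. Partition $U\times U'$ according to the two transcripts at $g_1$ and $g_2$. Label each rectangle by the union $I_1\cup I_2$ of the two final sets.

Lemma 6 gives a pair $(x',y')$ that is legal on its label. By monotonicity, $g_i(x')>g_i(y')$ for some $i$. Both inputs are $I_i$-free at $g_i$, which contradicts the choice of $g$. This proves the claim.

Finally, let $U$ be the set of accepted inputs $x$ that are never discarded. Let $U'$ be the set of rejected inputs $y$ that are never discarded. If both had measure at least $1/L$, both would be $\emptyset$-spread. Lemma 6, applied to the transcripts at the output node, would then contradict the claim.

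So, by (4), one of $\Pr[C(P)=1]$ and $\Pr[C(Q)=0]$ is at most $1/L+2s(128m^5\lambda)^k$. The advantage is at most the smaller of these two probabilities. ■

## 5 Satisfiability gives every polynomial gap

We now prove Theorem 2. The idea is to hide a bit $b$ in a triple of polynomials $(f,h,fh+b)$. Evaluation at a satisfying assignment recovers the bit from three field elements. When there is no satisfying assignment, the triples turn out to have small bias.

Let $k$, and hence $m$, be constant, and put $d=4m$. Let $\phi$ be a 3CNF formula on $n$ variables, where we may assume that $n$ is large. For a field $\mathbb F$, let $V_i$ be the space of functions $\{0,1\}^n\to\mathbb F$ of degree at most $i$. We identify a conjunction of literals with its indicator function.

Let $Z\subseteq V_{2d}$ be spanned by the products of a monomial of degree at most $2d-3$ with the negation of a clause of $\phi$. Every element of $Z$ vanishes at every satisfying assignment.

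The following lemma is a rank gap of the kind studied by Khot and Saket [2014] and by Guruswami, Ren and Tang [2026]. We prove the form that we need.

**Lemma 7** *Let $\phi$ be unsatisfiable, and let $\pi$ be a nonzero linear functional on $V_{2d}$ that vanishes on $Z$. Then the bilinear form $(f,h)\mapsto\pi(fh)$ on $V_d$ has rank at least $m$.*

**Proof:** Write $X_S$ for the product of the variables in $S$. Choose a smallest $S$ with $\pi(X_S)\ne0$, and put $s=|S|$.

Suppose first that $s\ge m$. For subsets $A,B\subseteq S$ of size $\lfloor s/2\rfloor$, the value $\pi(X_AX_{S\setminus B})$ is nonzero exactly when $A=B$. The rank is therefore at least $\binom{s}{\lfloor s/2\rfloor}\ge m$.

Now suppose that $s<m$. Let $T$ be any conjunction of at most $d$ literals with $\pi(T)\ne0$. For each variable, choose one of its two literals $l$ such that $\pi(Tl)\ne0$. The chosen literals form an assignment, which falsifies some clause.

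Expand $T$ as $\sum_ATA$, where $A$ ranges over the assignments to the variables of this clause. The falsifying assignment contributes an element of $Z$. Hence some other $A$ has $\pi(TA)\ne0$. This $A$ contradicts one of the chosen literals $l$.

Thus $T$ has two contradictory extensions, $Tl$ and $TA$, on which $\pi$ is nonzero. Each has at most three more literals than $T$. Starting from $X_S$, split in this way $m-1$ times. We obtain $m$ pairwise contradictory conjunctions with at most $4m$ literals each. On these the form is diagonal, with nonzero diagonal entries. ■

**Proof of Theorem 2:** Put $n_0=\dim V_{2d}$, which does not depend on the field. Let $q$ be the least power of two with $q^m\ge n_0$, and take $\mathbb F=\mathbb F_q$. Define

$$\Gamma=V_d\times V_d\times(V_{2d}/Z),$$

regarded as a vector space over $\mathbb F_2$.

Alon *et al.* [1992] construct, in polynomial time, multisets in $\mathbb F_2^r$ with bias at most $\epsilon$ and size $O(r^2/\epsilon^2)$. We can therefore find a multiset $B$ in $V_d$ with bias at most $1/n_0$ and size at most $n_0^5$. Set

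$$\Delta_b=\{(f,h,fh+b):f,h\in B\}.$$

This is a gadget of size $N_0=n_0^{11}$.

Suppose that $\alpha$ satisfies $\phi$. Evaluation at $\alpha$ is a well-defined linear map $\kappa:\Gamma\to\mathbb F^3$. Its $3\log q$ output bits, divided by two, are our list of characters. Alice sends every $\kappa(x_j)$, at a cost of $3m\log q\le3\log n_0+3m$ bits.

Bob computes $\kappa(x_j-y_j)=(a_1,a_2,a_3)$ and chooses $\beta_j$ so that $a_3-a_1a_2\ne1-\beta_j$. Then $\kappa(x_j-y_j)$ lies outside $\kappa(\Delta_{1-\beta_j})$. For each element of that multiset, he can name a bit of $\kappa$ on which it differs from $x_j-y_j$. He announces a vertex at which $\beta$ violates the parity equations. The gadget is thus decodable.

Suppose instead that $\phi$ is unsatisfiable. Every character, written multiplicatively, has the form

$$(f,h,e)\mapsto(-1)^{\mathrm{Tr}(\pi_1(f)+\pi_2(h)+\pi_3(e))},$$

where the $\pi_i$ are $\mathbb F$-linear. If $\pi_3=0$ and the character is nontrivial, its average on $\Delta_b$ has absolute value at most $1/n_0$.

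If $\pi_3\ne0$, fix $f$. The average over $h$ has absolute value at most $1/n_0$, unless the functional $h\mapsto\pi_2(h)+\pi_3(fh)$ is zero. By Lemma 7, the $f$ for which it is zero form either the empty set or an affine subspace of measure at most $q^{-m}$. Expanding its indicator function in characters shows that it contains at most a fraction $q^{-m}+1/n_0$ of $B$. Hence the bias is at most $\lambda=3/n_0$.

By Theorem 4, circuits of size $n_0^{k-1}$ have advantage $O_k(1/n_0)$. Since $N=n_0^{11c_1}$ and $c_1$ does not depend on $k$, it remains only to choose $k\ge11c_1C+1$. ■

## 6 Lattices give a much larger gap

In Section 5, Alice sends a message about every edge. This forces the grid to be small, and so limits the lower bound. We now encode each bit as a point near $0$ or $1/2$ on the circle, as in lattice cryptography [Ajtai and Dwork, 1997]. Such encodings can be added, so the players can find a violation by binary search.

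**Proof of Theorem 3:** Let the lattice be $\Lambda=B\mathbb Z^d$. We may assume that $B$ is square. Otherwise, append an integer basis of the orthogonal complement, multiplied by an integer greater than $\gamma r$. Put

$$M=2\,|\det B|\,\lceil\gamma r\rceil,\qquad A=MB^{-\mathsf T},\qquad\Gamma=\mathbb Z^d/A\mathbb Z^d .$$

The entries of $A$ are even integers. Its Smith normal form presents $\Gamma$ as a product of cyclic groups in polynomial time.

The characters of $\Gamma$ are the maps $\chi_w(x)=\langle w,x\rangle/M$ for $w\in\Lambda$. Since $M\mathbb Z^d\subseteq\Lambda$, each nonzero character is represented by a nonzero $w\in\Lambda$ with all $|w_i|\le M/2$.

Set

$$\lambda=\frac1{512m^5},\qquad\eta=\frac1{2000t^4},\qquad\sigma=\Bigl\lceil\frac M{\gamma r}\Bigr\rceil,\qquad\rho=\lceil\log(2/\lambda)\rceil .$$

A *noise vector* is a sum of $\rho$ independent uniform elements of $\{-\sigma,\dots,\sigma\}^d$. Let $\Delta_0$ consist of $O(\lambda^{-2}\log|\Gamma|)$ independent noise vectors. Choose $c\in\{0,1\}^d$ uniformly, and let $\Delta_1=\Delta_0+Ac/2$. We take $N_0$ to be a sufficiently large polynomial in $\ell$ and $k$.

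*No-instances.* For $|\theta|\le1/2$, a uniform integer in $[-\sigma,\sigma]$ has Fourier coefficient

$$\varphi(\theta)=\frac{\sin((2\sigma+1)\pi\theta)}{(2\sigma+1)\sin(\pi\theta)}.$$

If $(2\sigma+1)|\theta|>1$, then $|\varphi(\theta)|\le1/2$. Otherwise, the inequality $\cos2\pi a\le1-8a^2$ for $|a|\le1/2$ gives $0\le\varphi(\theta)\le1-2\sigma^2\theta^2$. In both cases $|\varphi(\theta)|\le2^{-\min(1,\sigma^2\theta^2)}$.

Every nonzero $w\in\Lambda$ has $\sigma\|w\|_2/M>1$. Hence $\prod_i|\varphi(w_i/M)|\le1/2$ for every nonzero character, and the noise distribution has bias at most $2^{-\rho}\le\lambda/2$.

By Hoeffding's inequality and a union bound over the characters, $\Delta_0$ has bias at most $\lambda$ with probability at least $9/10$. Its translate $\Delta_1$ has the same bias. Theorem 4 bounds the advantage at size $2^k$ by $1/(128m^3)+2^{1-k}$, which is below $1/10$ for large $k$.

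*Yes-instances.* Let $w=Bw'$ be a shortest nonzero vector, and put $\chi=\chi_w$. Some coordinate of $w'$ is odd. So $\chi(Ac/2)=\langle w',c\rangle/2$ equals $1/2$ with probability $1/2$.

Since $\sigma\|w\|_2/M\le2/\gamma$, Hoeffding's inequality shows that a noise vector $e$ satisfies

$$\Pr\bigl[\|\chi(e)\|>\eta\bigr]\le2\exp\bigl(-\eta^2\gamma^2/(8\rho)\bigr)=\exp\bigl(-\Omega(t^2/\log t)\bigr).$$

Also $|\Delta_0|=2^{O(t)}$, because $t\ge\log\ell$. Thus, with probability at least $2/5$,

$$\|\chi(e)-b/2\|\le\eta\qquad\text{for all }b\in\{0,1\}\text{ and }e\in\Delta_b.\tag{5}$$

We show that (5) makes the gadget decodable, with $\chi$ as the only listed character.

Orient the edges of the grid. For each vertex $u$, let $\psi_u$ be the sum of $\chi(x_j-y_j)$ over outgoing edges, minus the sum over incoming edges. Add $1/2$ at the vertex whose equation requires odd parity. Then $\sum_u\psi_u=1/2$ modulo 1. By Lemma 3, the players find a vertex with $\|\psi_u\|\ge1/(64t^4)$, using $O(\log t)$ bits.

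For each edge $j$ at $u$, Alice now sends $\chi(x_j)$ to within $\eta$. Bob calls the value $b$ *excluded* at $j$ if his estimate of $\chi(x_j-y_j)$ is more than $3\eta$ from $b/2$. In that case (5) gives $\|\chi(x_j-y_j-e)\|>\eta$ for all $e\in\Delta_b$. At least one value is excluded at each edge.

If some choice of values that are not excluded satisfied the equation at $u$, we would have $\|\psi_u\|\le16\eta<1/(64t^4)$. So either the remaining values violate the equation, or both values are excluded at some edge. In the latter case, the value of that edge can be chosen to produce a violation.

In both cases, Bob announces a violation $(u,\beta)$ for which every $1-\beta_j$ is excluded. The gadget is decodable, and Theorem 4 completes the proof. ■

## 7 Summary and related work

### 7.1 Summary

Table 1 lists the bounds for learning monotone formulas by monotone circuits. The last two rows also hold for learning each of our three target languages by programs of bounded invention width.

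| Assumption | Time required | Source |
|---|---|---|
| 3SAT needs randomized time $2^{\Omega(n)}$ | $n^{\Omega(\log n)}$ | Cavalar *et al.* [2026] |
| NP $\ne$ RP | superpolynomial | Theorem 2 |
| 3SAT needs randomized time $2^{n^{\Omega(1)}}$ | $2^{2^{\Omega(\sqrt{\log n})}}$ | Theorem 3 |

Table 1: Lower bounds from worst-case assumptions about satisfiability

Theorems 2 and 3 hold for monotone real circuits. They therefore also apply to efficiently evaluable networks with nonnegative weights and nondecreasing activation functions.

### 7.2 Related work

Haussler [1989], Kietz [1993] and ten Cate *et al.* [2022] prove NP-hardness when the hypothesis is one clause. Alekhnovich *et al.* [2008] prove that DNF is NP-hard to learn by disjunctions of thresholds. These results do not cover recursive hypotheses. Cohen [1993; 1995] proves cryptographic hardness for recursive programs, and relates programs with two linearly recursive clauses to DNF. His cryptographic results cover more hypotheses than ours, but need stronger assumptions.

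The closest work is that of Cavalar *et al.* [2026], who brought lifting theorems to bear on monotone learning. Theorem 4(2) is also a lifting theorem, and its proof borrows several ideas.

- Discarding a few inputs at each gate goes back to Razborov's [1985] method of approximations. Our organization of the argument follows Garg *et al.* [2020], who work with the index gadget.
- Spread distributions are the blockwise dense distributions of Göös *et al.* [2016]. Lemma 5 is the usual duality between spread measures and fractional covers.
- The distributions $\nu_S$ form a Sherali–Adams solution. Kothari, Meka and Raghavendra [2017] lifted such solutions to obtain bounds on linear programs.

In our setting, both players determine which coordinates matter at a gate. Lemma 6 is the step that handles this, and it allows an arbitrary gadget of small bias. We can then put the computational hardness into the gadget. The use of a witness to read a hidden bit resembles the witness encryption of Barta *et al.* [2020], which is based on the minimum distance problem.

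## 8 Conclusions

Allowing a learner to write many clauses, long clauses or recursive clauses does not remove the NP-hardness of learning a single clause. The same is true for a linearly recursive determinate target with three clauses.

Three limits of the result suggest further problems.

First, the proof needs monotonicity, and says nothing about hypotheses with negation. Removing that restriction would amount to NP-hardness of unrestricted prediction, for which barriers are known [Applebaum *et al.*, 2008].

Second, our single clause has logarithmic depth. We do not know how to prove Theorem 2 for DNF targets, which correspond to clauses with one free variable.

Third, the time bound is not fully exponential. By Theorem 3, NP-hardness of approximating the Euclidean shortest vector problem within any fixed power of the input length would raise it to $2^{n^{\Omega(1)}}$, under the same assumption about 3SAT.

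## References

(Ajtai and Dwork, 1997) M. Ajtai and C. Dwork. A public-key cryptosystem with worst-case/average-case equivalence. In *STOC*, 1997.

(Alekhnovich *et al.*, 2008) M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.

(Alon *et al.*, 1992) N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3), 1992.

(Applebaum *et al.*, 2008) B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

(Barta *et al.*, 2020) O. Barta, Y. Ishai, R. Ostrovsky, and D. Wu. On succinct arguments and witness encryption from groups. In *CRYPTO*, 2020.

(Cavalar *et al.*, 2026) B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

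(Cohen, 1993) W. W. Cohen. Learnability of restricted logic programs. Manuscript, AT&T Bell Laboratories, 1993.

(Cohen, 1995) W. W. Cohen. Pac-learning recursive logic programs: negative results. *Journal of Artificial Intelligence Research*, 2, 1995.

(Garg *et al.*, 2020) A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.

(Göös *et al.*, 2016) M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

(Guruswami *et al.*, 2026) V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

(Haussler, 1989) D. Haussler. Learning conjunctive concepts in structural domains. *Machine Learning*, 4(1), 1989.

(Haviv and Regev, 2012) I. Haviv and O. Regev. Tensor-based hardness of the shortest vector problem to within almost polynomial factors. *Theory of Computing*, 8, 2012.

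(Karchmer and Wigderson, 1990) M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2), 1990.

(Khot and Saket, 2014) S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *FOCS*, 2014.

(Kietz, 1993) J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. In *European Conference on Machine Learning*, 1993.

(Kothari *et al.*, 2017) P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

(Pudlák, 1997) P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3), 1997.

(Razborov, 1985) A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

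(ten Cate *et al.*, 2022) B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255, 2022.
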